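# Multi-Armed Bandits With Costly Probes and Bounded Arm Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*— In a bandit problem with costly probes, an agent may pay $c$ to see the current reward of one of $K$ independent arms before choosing which arm to pull. The UCBP algorithm of Elumar, Tekin and Yağan has regret $O(\sqrt{KT\log T})$ over $T$ rounds, but it needs access to every arm in every round. We determine how far this requirement can be reduced when the arms form a stream that is read $P$ times and only $M$ arms can be stored. Fix $0<c<1/4$ and $P$, and let $T\ge K$, $M\ge 9$ and $K/M$ be sufficiently large. Without probes, the optimal rate is known to be $B_P(T)=K^{1-\alpha_P}T^{\alpha_P}$, where $\alpha_P=2^P/(2^{P+1}-1)$, and it does not depend on $M$. We prove that with one probe per round and the same order in every pass, the minimax regret is $B_P(T)+B_{P-1}(T/M^2)$, up to a factor $O(\log T)$. If the order may change between passes, then for fixed $M$ and sufficiently large fixed $K$, the optimal exponent of $T$ is $\alpha_{\lfloor P/2\rfloor}$. With two probes per round and one pass, the memory term rises from $T/M^2$ to $T/\log^2 M$, and this is also tight.**

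***Index Terms*— Multi-armed bandits, probing, streaming algorithms, memory, regret lower bounds.**

## I. Introduction

In the multi-armed bandit problem, an agent repeatedly chooses among $K$ arms with unknown reward distributions. Elumar, Tekin and Yağan [1] add the option of a *probe*. For a cost $c$, the agent sees the current reward of a *probe arm*. It takes that reward if it exceeds a *reference point*, and otherwise pulls a *backup arm*. Although there are $K^2$ actions, their UCBP algorithm has regret $O(\sqrt{KT\log T})$ against the best one. In this sense probing is no harder to learn than pulling.

We show that this conclusion depends on keeping all arms available. In the streaming model of bandits [2]–[7], arms arrive one at a time and at most $M$ can be stored. Without probes, constant memory already gives the best exponent of $T$ that is attainable with $K/2$ stored arms. The reason is that arms are ranked by their means, so an arm can be dropped when a better one appears.

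Probe arms have no such ranking. Which of two arms is the better probe depends on the mean of the backup, and the best backup may not have arrived yet. The agent must therefore store probe arms for many possible reference points. We determine the cost of this uncertainty.

### A. Applications

A recommender system may screen a large catalog while keeping only a short list of items in service. A radio may scan many channels while tracking only a few. Both domains are proposed as uses of probing in [1]. Our results describe how the length of such a list trades against the number of scans.

### B. Contributions

The following results hold for fixed $0<c<1/4$ and fixed $P$, with $T\ge K$, $M\ge9$ and $K/M$ sufficiently large.

1) **Tight trade-off:** When all passes use the same order, we prove a lower bound of $\Omega(B_P(T)+B_{P-1}(T/M^2))$. Our S-UCBP algorithm matches it within $O(\log T)$. With constant memory, the probe thus costs exactly one pass.
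2) **Changing order:** When the order may change, the optimal exponent of $T$ is $\alpha_{\lfloor P/2\rfloor}$ for fixed $M$ and sufficiently large fixed $K$. Half of the passes are lost even if the stream is simply read forward and backward in turn.
3) **Two probes:** With two probes per round and one pass, the minimax regret is $K^{1/3}T^{2/3}+T/\log^2M$, up to constants and a factor $\log^{1/3}T$ in the first term. No number of passes brings it below order $T/M^2$.

## II. Problem Statement

### A. Multi-Armed Bandit Model With Probes

We use the model of [1]. Arm $i\in[K]$ has reward $r_i\in[0,1]$ with unknown distribution $\Gamma_i$ and mean $\mu_i$. Rewards are independent across arms and rounds. In each round the agent may probe one arm at the known cost $c$, and then pulls any arm. It observes the rewards of the probed and pulled arms.

Define
$$f_i(x)=\mathbb E[\max(r_i,x)]-c,\qquad f_\emptyset(x)=x .$$
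These functions are convex, nondecreasing and 1-Lipschitz on $[0,1]$. An *action* is a pair $(i,j)$ with probe arm $i$ and backup arm $j\ne i$. We write a direct pull of $j$ as $(\emptyset,j)$. Played with reference point $\theta$, action $(i,j)$ has expected reward
$$f_i(\theta)-s\,(\theta-\mu_j),\qquad s=\mathbb P(r_i\le\theta), \tag{1}$$
where $s=1$ for a direct pull. The best reference point is $\mu_j$, so the *value* of the action is $f_i(\mu_j)$.

Let $\nu^*$ be the largest value, and let $r(t)$ be the reward in round $t$ net of costs. The regret is
$$R_T=T\nu^*-\mathbb E\sum_{t=1}^T r(t).$$
The *loss* of a round is $\nu^*$ minus its expected reward given the past. Losses are nonnegative, and $R_T$ is their expected sum.

A probe improves on the better of its two arms by $\min\{\mathbb E(r_i-\mu_j)^+,\mathbb E(\mu_j-r_i)^+\}-c\le 1/4-c$. We therefore assume throughout that $0<c<1/4$, the range in which a probe is costly and can be useful.

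### B. Streaming Access

The agent makes at most $P$ passes over the labeled arms and stores at most $M$ of them. Between rounds it may drop stored arms and read further arms from the stream. Only stored arms can be probed or pulled, and a dropped arm is unavailable until it is read again. An action is *stored* if its arms are.

Statistics of all arms may be kept for free, and $T$ is known. The benchmark $\nu^*$ uses all $K$ arms. Except in §IV-D, the order is arbitrary but the same in every pass.

Implicit constants depend only on $c$ and $P$ unless stated otherwise. Table I lists the main notation.

TABLE I: NOTATIONS

| Symbol | Meaning |
|---|---|
| $M$, $P$ | Arm memory and number of passes |
| $f_i(x)$ | Value of probing $i$ with a backup of mean $x$ |
| $\alpha_P$ | $1/(2-2^{-P})$, so $\alpha_0=1$, $\alpha_1=2/3$, $\alpha_2=4/7$ |
| $B_P(T)$ | $K(T/K)^{\alpha_P}$ |
| $N_i$, $C_i$ | Number of observations and confidence width of arm $i$ |
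| $L(a)$, $U(a)$ | Lower and upper confidence bounds of action $a$ |

## III. Related Works

### A. Bandits With Probes

Our model and the optimistic reference point come from [1]. Multiple probes of Bernoulli arms are studied in [8], and regret against the best single arm in [9], [10]. With known distributions, one round is a version of Pandora's problem with nonobligatory inspection [11]. All arms are always available in these works. To our knowledge, probing has not been studied under bounded arm memory.

### B. Streaming Bandits

Bounded arm memory is studied for identification in [2] and for regret in [3]. Agarwal, Khanna and Patil [4] found the exponent $\alpha_P$ and showed that constant memory attains it. The dependence on $K$ and $M$ was settled in [5]–[7]. For $2\le M\le K/2$ and large $T$, the rate is $B_P(T)$ up to logarithmic factors. Recent variants consider sliding windows [12] and limits on bits and batches [13].

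Our accuracy schedule and the pass-by-pass testing argument behind the term $B_P(T)$ adapt ideas from [4]–[7]. The memory terms and the effect of order are new. Table II compares the rates.

TABLE II: MINIMAX REGRET, OMITTING FACTORS OF $\log T$

| Setting | No probes [4]–[7] | This work |
|---|---|---|
| One pass, one probe | $K^{1/3}T^{2/3}$ | $K^{1/3}T^{2/3}+T/M^2$ |
| $P$ passes, one probe, same order | $B_P(T)$ | $B_P(T)+B_{P-1}(T/M^2)$ |
| $P$ passes, one probe, changing order ($K,M$ fixed) | $T^{\alpha_P}$ | $T^{\alpha_{\lfloor P/2\rfloor}}$ |
| One pass, two probes | $K^{1/3}T^{2/3}$ | $K^{1/3}T^{2/3}+T/\log^2M$ |

### C. Approximation of Convex Functions

A planar convex body can be approximated within $O(n^{-2})$ by an $n$-gon [14], [15], and such approximations can be maintained in a stream [16]. Lemma 1 adapts that construction to the functions $f_i$. Our two-probe bounds use the metric entropy of convex functions [17] and the packing idea behind it.

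## IV. The S-UCBP Algorithm

Streaming UCBP (S-UCBP) samples each arriving arm only through actions that may be nearly optimal. In the last pass it also collects probe arms for the reference points that remain plausible.

Let $\Lambda=2\log T$ and $C_i=\sqrt{\Lambda/N_i}$, and let $\hat\mu_i$ and $\hat f_i$ be the empirical versions of $\mu_i$ and $f_i$. Let $\underline\mu_i$ be the maximum of $0$ and all values of $\hat\mu_i-C_i$ so far. Let $\underline f_i(x)$ be the maximum of $x-c$ and all values of $\hat f_i(x)-C_i$ so far. These lower bounds never decrease, and $\underline f_i$ is convex, nondecreasing and 1-Lipschitz. Define
$$U_j=\min(1,\hat\mu_j+C_j),\qquad U(i,j)=\hat f_i(U_j)+C_i,\qquad L(i,j)=\underline f_i(\underline\mu_j),$$
with $\hat f_\emptyset=\underline f_\emptyset=f_\emptyset$ and $C_\emptyset=0$.

For a parameter $u\in(0,1]$, the target accuracy and sample size of pass $p$ are
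$$b_p=u^{1-2^{-p}},\qquad \tau_p=\lceil\Lambda/b_p^2\rceil .$$
Thus $b_0=1$ and $b_p^2=u\,b_{p-1}$.

Put $W=2b_{P-1}$ and $n=\lfloor (M-5)/4\rfloor$. At the start of the last pass, let $x'$ and $x''$ be the two largest values of $\underline\mu_i$. Split each of $[x',x'+2W]$ and $[x'',x''+2W]$ into $n$ equal parts, and let $\mathcal G$ be the set of midpoints. For $z\in\mathcal G$, the *score* of arm $i$ is
$$\Psi_z(i)=\min_{x\in[0,1]}\Big\{\underline f_i(x)+\frac{(x-z)^2}{2W}\Big\}.$$

**Algorithm 1** S-UCBP (halted after $T$ rounds)

1. For $p=1,\dots,P$, let $\nu_p$ be the largest $L(a)$ over all actions, stored or not. Read the arms in turn, and process each arm $l$ as follows.
   - If $p=1$, pull $l$ for $\tau_1$ rounds.
   - If $p\ge2$, then while $N_l<\tau_p$ and some stored action $(i,j)$ containing $l$ has $U(i,j)\ge\nu_p-6b_{p-1}$, play that action with reference point $U_j$.
   - Keep the two stored arms with the largest $\underline\mu$, and the arms of one stored action with the largest $L$. If $p=P$, also keep the two stored arms with the largest $\Psi_z$ for each $z\in\mathcal G$. Drop the rest.
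2. Fix a stored action $(i,j)$ with the largest $L$. Play it with reference point $\underline\mu_j$ in all remaining rounds.

The algorithm stores at most $4n+5\le M$ arms, including the one being read.

### A. Analysis of S-UCBP

Suppose that every empirical distribution function computed so far was within its width $C_i$ of the true one. Then the same bound holds for $|\hat\mu_i-\mu_i|$ and $\|\hat f_i-f_i\|_\infty$, and we say that the confidence bounds are *valid*. By Fact 7 and a union bound, for $T\ge K$ they remain valid throughout with probability at least $1-2/T^2$.

We use two properties of the rule for keeping arms.

- **(M1)** If an arm has been read and is not stored, two stored arms have $\underline\mu$ at least as large as its own. The same holds for each $\Psi_z$ and each arm read in the last pass.
- **(M2)** The largest $L$ among stored actions never decreases.

Both hold because the statistics of dropped arms are frozen, while lower bounds and scores of stored arms can only increase.

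*Lemma 1 (Covering the Reference Points):* Let $x_0\in\{x',x''\}$ and $x\in[x_0,x_0+W]\cap[0,1]$. For every arm $i$ there is $z\in\mathcal G$ such that every arm $i'$ with $\Psi_z(i')\ge\Psi_z(i)$ satisfies
$$\underline f_{i'}(x)\ge\underline f_i(x)-\frac{W}{2n^2}.$$

*Proof:* Let $s\in[0,1]$ be a subgradient of $\underline f_i$ at $x$. Choose $z\in\mathcal G$ within $W/n$ of $x+Ws$. Replacing $\underline f_i$ by its supporting line and minimizing over $\mathbb R$ gives
$$\Psi_z(i)\ge\underline f_i(x)+s(z-x)-Ws^2/2 .$$
Also $\Psi_z(i')\le\underline f_{i'}(x)+(z-x)^2/(2W)$. Hence
$$\underline f_i(x)-\underline f_{i'}(x)\le\frac{(z-x-Ws)^2}{2W}\le\frac W{2n^2}.\qquad\square$$

Fix an optimal action $(i^*,j^*)$ in which $j^*$ has the largest mean among the arms other than $i^*$. One exists because each $f_i$ is nondecreasing.

*Lemma 2 (Optimal Arms Are Sampled):* While the confidence bounds are valid, each arm of $(i^*,j^*)$ has at least $\tau_p$ observations after it is processed in pass $p$.

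*Proof:* We use induction on $p$, the case $p=1$ being immediate. Let $p\ge2$ and $b=b_{p-1}$. Since $\nu_p\le\nu^*$, a stored action of value at least $\nu^*-6b$ always passes the test in Algorithm 1. It suffices to find such an action containing the arm being processed.

When $i^*$ is processed, (M1) gives a stored $j\ne i^*$ with $\mu_j\ge\underline\mu_{j^*}\ge\mu_{j^*}-2b$. Then $(i^*,j)$ qualifies.

Now let $j^*$ be processed. If $i^*=\emptyset$ or $i^*$ is stored, the optimal action qualifies. Otherwise (M1) gives an arm other than $i^*$ with mean at least $\mu_{i^*}-2b$. By the choice of $j^*$,
$$\mu_{j^*}\ge\mu_j-2b\quad\text{for every arm } j. \tag{2}$$

Because the order is fixed, $i^*$ has been processed since $j^*$ was processed in pass $p-1$. At the end of that step both arms had at least $\tau_{p-1}$ observations. By (M1), some stored action with probe arm $i^*$ then had $L\ge\nu^*-4b$. By (M2), some action $(i,j)$ of value at least $\nu^*-4b$ is stored now. If it contains $j^*$, it qualifies. Otherwise $(i,j^*)$ qualifies by (2). □

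### B. Expected Regret Upper Bound

*Theorem 3 (Upper Bound):* Let $0<c<1/4$, $M\ge9$ and $T\ge K\ge2$, and let all passes use the same order. With $K/u=\max\{B_P(T),B_{P-1}(T/M^2)\}$, S-UCBP satisfies
$$R_T=O\Big(\big(B_P(T)+B_{P-1}(T/M^2)\big)\log T\Big).$$

*Proof:* If $b_1>c/28$, then $T=O(K)$ and the bound is trivial. Assume $b_1\le c/28$. Rounds that begin with invalid confidence bounds contribute $O(1)$, so we count only the others. The first pass costs at most $K\tau_1=O(K\Lambda/u)$.

Consider a pass $p\ge2$. Lemma 2 gives $\nu_p\ge\nu^*-4b_{p-1}$. By (1), the action $(i,j)$ that is played earns at least $U(i,j)-2C_i-2sC_j$ in expectation. Its loss is therefore at most
$$10b_{p-1}+2C_i+2sC_j\le14b_1\le c/2. \tag{3}$$
A probe action earns at most $\mu_i+s-c\le\nu^*+s-c$, so (3) forces $s\ge c/2$. Every round thus observes the arm being processed with probability at least $c/2$. The pass has at most $2K\tau_p/c$ such rounds in expectation, and the first term of (3) contributes $O(K\tau_pb_{p-1})=O(K\Lambda/u)$.

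The quantity $C_i+sC_j$ is the expected sum of the widths of the arms observed in the round. Its expected total over all passes is at most $\mathbb E\sum_l2\sqrt{\Lambda N_l}\le2\sqrt{2\Lambda KT}$, where $N_l$ is the final count.

It remains to bound the loss in Step 2. By Lemma 2 and (M1), some stored $j\neq i^*$ has $\underline\mu_j\ge\mu_{j^*}-2b_P$. If $i^*=\emptyset$, then $L(\emptyset,j)\ge\nu^*-2b_P$.

Otherwise, let $x_0\in\{x',x''\}$ be the largest $\underline\mu$ among the arms other than $i^*$ at the start of the last pass. Then $\mu_{j^*}\in[x_0,x_0+W]$, by Lemma 2 if $P\ge2$ and trivially if $P=1$. Take $z$ from Lemma 1 for $i=i^*$ and $x=\mu_{j^*}$. By (M1), some stored $i'\ne j$ has $\Psi_z(i')\ge\Psi_z(i^*)$. Hence
$$L(i',j)\ge\nu^*-4b_P-b_{P-1}/n^2 .$$
By (1), the action played in Step 2 earns at least its lower bound $L$. Since $n\ge M/12$,
$$R_T=O\big(K\Lambda/u+\sqrt{\Lambda KT}+Tb_P+Tb_{P-1}/M^2\big).$$
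The choice of $u$ makes each of $\sqrt{KT}$, $Tb_P$ and $Tb_{P-1}/M^2$ at most $K/u$. □

### C. Expected Regret Lower Bound

*Theorem 4 (Lower Bound):* For every $P$ there is a constant $A_P$ with the following property. Let $0<c<1/4$ and $T\ge K\ge A_PM$. For every algorithm there is an instance, with two-point reward distributions and the same order in every pass, on which
$$R_T=\Omega\big(B_P(T)+B_{P-1}(T/M^2)\big).$$

*Proof Sketch.* The stream contains $2M$ probe arms followed by blocks of nearly identical backup arms. In each pass the agent must move through the early blocks quickly, because a later block may hide a better backup. When it passes the probe arms for the last time, the best backup mean is therefore still uncertain within some width $\delta$. Each probe arm is optimal at a different point of this range, and a wrong one loses $\Omega(\delta/M^2)$ per round. The agent can keep only half of them. The full proof is in Appendix C.

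### D. Passes With Changing Order

Lemma 2 uses the fact that $i^*$ is read between consecutive readings of $j^*$. The next result shows that this property cannot be dispensed with.

*Theorem 5 (Changing Order):* Let $0<c<1/4$ and $q=\lfloor P/2\rfloor$.

a) For $M\ge5$ and $T\ge K\ge2$, some algorithm has $R_T=O(B_q(T)\log T)$ for arbitrary orders of the passes.

b) Let $K\ge2\big(16(q+1)M\big)^{q+1}$, and let the passes run alternately forward and backward. For large $T$, every algorithm has $R_T=\Omega(T^{\alpha_q})$ on some instance. Here the constants may also depend on $M$.

The proof is in Appendix D.

### E. Discussion of the Results

By Theorems 3 and 4, the memory term dominates until $M$ reaches $(T/K)^{1/(2^{P+2}-2)}$. For a single pass, constant memory gives linear regret. About $(T/K)^{1/6}$ stored arms are then necessary and sufficient to recover the rate without probes, provided this number is well below $K$.

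The order of the stream matters only because of the probe. When a direct pull is optimal, the proof of Theorem 3 uses neither the order nor the scores. For example, take four passes, with $M$ and a sufficiently large $K$ fixed. The optimal exponent is $16/31$ without probes, $8/15$ with a probe and a fixed order, and $4/7$ with a probe and alternating directions.

## V. Extension to Two Probes

Suppose now that the agent may probe two arms in a round, at cost $c$ each. The second probe may depend on the outcome of the first. The benchmark $\nu^*$ is the expected reward of the best such policy with all arms available. As before, the stored set changes only between rounds.

The value of a first probe now depends on an entire convex continuation function, which later arms determine. Preparing for all such functions takes exponentially more memory than preparing for one unknown reference point.

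*Theorem 6 (Two Probes):* There is an absolute constant $A$ such that the following hold for $0<c<1/4$, $M\ge4$ and $T\ge K\ge AM$.

a) Every one-pass algorithm has $R_T=\Omega(K^{1/3}T^{2/3}+T/\log^2M)$ on some instance.

b) Some one-pass algorithm has $R_T=O(K^{1/3}T^{2/3}\log^{1/3}T+T/\log^2M)$ on every instance.

c) On some instance, every algorithm has $R_T=\Omega(T/M^2)$, even with known distributions and unlimited passes.

The proof is in Appendix E. In one pass with $K$ and $T/K$ large, a loss of $\varepsilon$ per round thus requires $\Theta(\varepsilon^{-1/2})$ stored arms with one probe and $\exp(\Theta(\varepsilon^{-1/2}))$ with two. Without probes, a constant number suffices.

## VI. Concluding Remarks

A costly probe leaves the minimax rate essentially unchanged when all arms are available, but changes it when arm memory is bounded. For one probe and a fixed order, we determined the dependence on $K$, $T$ and $M$ up to a logarithmic factor, for every fixed number of passes and large $K/M$.

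Several cases remain open. Our constants depend on $c$, so free probes are not covered. Under changing order we determined only the exponent of $T$. For two probes, our bounds match only for one pass.

## Appendix A: Preliminaries

*Fact 7 (DKW Inequality [18]):* The empirical distribution function $\hat F$ of $N$ independent samples from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2Nx^2}$.

*Fact 8 (Change of Measure):* Run an algorithm on instances $\Gamma$ and $\Gamma'$, halted by the same stopping rule. Let $N_l$ count the observations of arm $l$. Every event $E$ determined by the halted run satisfies
$$|\mathbb P_\Gamma(E)-\mathbb P_{\Gamma'}(E)|^2\le\frac12\sum_l\mathbb E_\Gamma[N_l]\,D_{KL}(\Gamma_l\|\Gamma'_l).$$
This is [19, Lemma 1], applied to the sequence of individual observations, followed by Pinsker's inequality.

*Fact 9 ([17]):* The convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ have an $\varepsilon$-net in the supremum norm of size $\exp(O(\varepsilon^{-1/2}))$.

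*Fact 10 (Varshamov–Gilbert [20, Lemma 2.9]):* For $m\ge8$ there are at least $2^{m/8}$ binary words of length $m$ with pairwise Hamming distances at least $m/8$.

## Appendix B: The Hard Arms

Put $\gamma=(1/4-c)/2<1/8$ and $\rho=\min(\gamma,c)/4$. A *null arm* always pays $0$. A *safe arm* with *offset* $y\in[0,\rho]$ takes the values $1/2\pm2\rho$ and has mean $1/2+y$. Its upper value has probability in $[1/2,3/4]$, so the divergence between offsets $y$ and $y'$ is at most
$$(y-y')^2/(3\rho^2). \tag{4}$$

Given *targets* $0\le y_1<\dots<y_H\le\rho$, define affine functions $g_1,\dots,g_H$ as follows. The slope of $g_h$ is $s_h=1/2+\gamma h/H$, we set $g_1(0)=1/2+\gamma$, and $g_h$ meets $g_{h+1}$ at $(y_h+y_{h+1})/2$. Summing differences of consecutive functions gives
$$\tfrac12+\gamma-\gamma\rho\le g_h(0)\le\tfrac12+\gamma,\qquad g_h(y_h)-g_{h'}(y_h)\ge\frac{\gamma}{2H}|y_h-y_{h'}| . \tag{5}$$

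Let $m_h=g_h(0)+c-s_h/2$. *Risky arm* $h$ pays $0$ with probability $s_h$ and $m_h/(1-s_h)$ otherwise. From (5) and $c=1/4-2\gamma$ we get $0.3<m_h\le 1-s_h<1/2$. The arm therefore has mean below $1/2$, and its nonzero value lies in $(0.6,1]$. It follows that $f_h(1/2+y)=g_h(y)$ for $y\in[0,\rho]$. We call these $H$ arms a *fan*.

*Lemma 11:* Consider an instance made of a fan, safe arms and null arms, with largest offset $y^*$. Let $0<\delta\le y^*$.

a) If every stored safe arm has offset at most $y^*-\delta$, the loss of the round is at least $\delta/2$.

b) If $y^*=y_h$ and every stored risky arm $h'$ has $|y_{h'}-y_h|\ge\delta$, the loss is at least $\gamma\delta/(2H)$.

*Proof:* We have $\nu^*\ge\max_hg_h(y^*)\ge1/2+3\rho$. A round that does not probe a risky arm earns at most $1/2+2\rho$ in expectation, so it loses at least $\rho\ge\delta$. A round that probes risky arm $h'$ earns at most $g_{h'}(y^*-\delta)$ in case a) and at most $g_{h'}(y^*)$ in case b). The claims follow from $s_{h'}\ge1/2$ and (5). □

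## Appendix C: Proof of Theorem 4

Fix an algorithm and let $R$ be its worst-case regret. We use one construction twice, with $q=P$ and with $q=P-1$. Let $k=\lfloor K/(2P+2)\rfloor$. Choose $\varepsilon>0$ and $A_P$, depending only on $P$, so that $4M\le K$ and
$$\eta:=M/k+\varepsilon\sqrt P+2\varepsilon\le\frac1{8(P+1)} .$$
For $Z\ge1$, to be chosen below, define
$$n_r=kZ^{2-2^{1-r}},\qquad \delta_r=\varepsilon\rho\sqrt{k/n_r}.$$
The sequence $n_r$ is nondecreasing, and $\delta_rn_{r+1}=\varepsilon\rho kZ$. We will show that $R=\Omega(kZ)$, so we may assume $R\le\varepsilon^2\rho kZ$.

The stream consists of null arms, then a fan with $H=2M$ targets $y_h=\delta_qh/H$, then blocks $S_q,S_{q-1},\dots,S_0$ of $k$ safe arms each. Under $\mathbb P_0$ all offsets are zero. Under $\mathbb P_{l,y}$ arm $l$ has offset $y$ and all other offsets are zero.

Let $t_0$ be the start. For $1\le r\le q+1$, let $t_r$ be the moment at which pass $r$ is about to read the first arm of $S_{r-1}$. A moment that is never reached is placed after round $T$. The order of the blocks ensures that an arm of $S_r$ that is not stored at $t_r$ is unavailable until $t_{r+1}$.

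Let $E_r$ be the event that, for every $1\le r'\le r$, at most $n_{r'}$ rounds are played between $t_{r'-1}$ and $t_{r'}$. For $r\le q$, at most $Pn_r$ rounds precede $t_r$ on this event.

### A. Transferring Events Between Instances

Fix $r\le q$, $l\in S_r$ and $y\le\delta_r$. Let $E$ be an event determined by the run up to $t_{r+1}$. Suppose it implies both $E_r$ and that $l$ is not stored at $t_r$.

Halt the run at $t_{r+1}$, or earlier in either of two cases:

- more than $Pn_r$ rounds are about to be played before $t_r$;
- arm $l$ is stored at $t_r$.

The halted run determines $E$ and observes $l$ only within the first $Pn_r$ rounds. Let $\bar N_l$ be the expected number of observations of $l$ in those rounds under $\mathbb P_0$, without halting. Fact 8 and (4) give
$$|\mathbb P_0(E)-\mathbb P_{l,y}(E)|\le e_l:=\sqrt{\frac{\bar N_l\delta_r^2}{6\rho^2}},\qquad \frac1k\sum_{l\in S_r}e_l\le\varepsilon\sqrt P . \tag{6}$$
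The second inequality uses Jensen's inequality and $\sum_l\bar N_l\le2Pn_r$.

### B. The Agent Must Move Quickly

Take $E$ to be the event that $E_r$ holds, $E_{r+1}$ fails, and $l$ is not stored at $t_r$. On $E$, more than $n_{r+1}$ rounds are played without $l$. Lemma 11a) gives
$$\mathbb P_{l,\delta_r}(E)\le\frac{2R}{\delta_rn_{r+1}}\le2\varepsilon .$$
At most $M$ arms of $S_r$ are stored at $t_r$. Averaging over $l\in S_r$ and using (6), we obtain $\mathbb P_0(E_r\setminus E_{r+1})\le\eta$. Hence
$$\mathbb P_0(E_{q+1})\ge7/8 . \tag{7}$$

### C. The First Term

Take $q=P$ and choose $Z$ so that $(P+2)n_{P+1}=T$. Then $Z\ge1$ because $T\ge K$. There is no pass $P+1$, so all $T$ rounds precede $t_{P+1}$. Thus $E_{P+1}$ would imply $T\le(P+1)n_{P+1}<T$, which contradicts (7). Our assumption on $R$ must fail, and $R>\varepsilon^2\rho kZ=\Omega(B_P(T))$.

### D. The Memory Term

Take $q=P-1$ and choose $Z$ so that $n_P=T/(2PM^2)$. If this gives $Z<1$, then $T/M^2<K$, so $B_{P-1}(T/M^2)\le K\le B_P(T)$ and there is nothing more to prove.

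For $l\in S_q$ and $h\in[H]$, let $E_{l,h}$ be the event that $E_q$ holds, $l$ is not stored at $t_q$, and risky arm $h$ is not stored at $t_P$. By (7), the average of $\mathbb P_0(E_{l,h})$ over $(l,h)$ is at least $7/8-M/k-1/2$. By (6), some pair has $\mathbb P_{l,y_h}(E_{l,h})\ge1/4$.

On this event at most $Pn_q\le T/2$ rounds precede $t_q$. Between $t_q$ and $t_P$, arm $l$ is unavailable, so each round loses at least $\delta_q/(2H)$ by Lemma 11a). At $t_P$ the fan has been read for the last time, so arm $h$ never returns. Each later round loses at least $\gamma\delta_q/(2H^2)$ by Lemma 11b). Therefore
$$R\ge\frac14\cdot\frac T2\cdot\frac{\gamma\delta_q}{8M^2}=\frac{\gamma P}{32}\,\delta_qn_{q+1}=\Omega(kZ)=\Omega\big(B_{P-1}(T/M^2)\big).\qquad\square$$

## Appendix D: Proof of Theorem 5

### A. Upper Bound

The claim is trivial for $q=0$. Otherwise run $q$ passes of Algorithm 1 without scores, taking $K/u=B_q(T)$. Follow each of them by a pass in which nothing is played. In that pass, load the arms of an action maximizing $L$, and keep the two arms with the largest $\underline\mu$. Five slots suffice, and (M1) still holds.

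Lemma 2 used the order only to find a stored action of value at least $\nu^*-4b_{p-1}$. The extra pass now provides one. The final action has $L\ge\nu^*-4b_q$, so the proof of Theorem 3 gives $R_T=O(K\Lambda/u+Tb_q)=O(B_q(T)\log T)$.

### B. Lower Bound

We may allow $2q+1$ passes. Let $R$ be the worst-case regret and $D=16(q+1)M$. Choose $0<\varepsilon\le1/2$ with $2\varepsilon q^{3/2}\le1/4$. Put
$$n_r=Z^{2-2^{1-r}},\qquad\delta_r=\varepsilon\rho/\sqrt{n_r},$$
where $Z$ is defined by $(q+2)n_{q+1}=T$. For large $T$ we have $\delta_{r+1}\le\delta_r/(4D)$ for all $r<q$.

For $\xi=(\xi_0,\dots,\xi_q)\in[D]^{q+1}$, let $y(\xi)=\sum_{r=0}^q\delta_r\xi_r/D\le\rho$. If two indices differ in one of the positions $0,\dots,r$, their values differ by at least $\delta_r/(2D)$. Take the fan with these $D^{q+1}$ targets.

Draw $\xi\in[D]^{q+1}$ and $\lambda=(\lambda_1,\dots,\lambda_q)\in[D]^q$ uniformly and independently. There is a safe arm for each $v\in[D]^q$. Its *depth* $d(v)$ is the length of the common prefix of $v$ and $\lambda$, and its offset is $\sum_{r=0}^{d(v)}\delta_r\xi_r/D$. Thus $y^*=y(\xi)$.

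The forward order is null arms, fan, safe arms. Since the direction alternates, the run splits into phases $F_0,S_1,F_1,\dots,F_q,S_{q+1}$. No safe arm is read in an $F$-phase, and no risky arm is read in an $S$-phase. Halt the run at the first of the following *alarms*:

- $(a_r)$, $1\le r\le q$: a safe arm of depth at least $r$ is stored when $S_r$ ends.
- $(b_r)$, $0\le r\le q$: a risky arm whose index agrees with $\xi$ in positions $0,\dots,r$ is stored when $F_r$ ends.
- $(c_r)$, $0\le r\le q$: more than $n_{r+1}$ rounds have been played in $F_r$ and $S_{r+1}$ together.

Some alarm must occur, since otherwise $T\le(q+1)n_{q+1}$. We bound the probability that each is the first.

Before any alarm, Lemma 11a) applies in $F_r$ with $\delta=\delta_r/D$, and Lemma 11b) applies in $S_{r+1}$ with $\delta=\delta_r/(2D)$. Every such round loses at least $\gamma\delta_r/(4D^{q+2})$. Since $\delta_rn_{r+1}=\varepsilon\rho Z$, alarm $(c_r)$ has probability at most $4D^{q+2}R/(\gamma\varepsilon\rho Z)$.

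Alarm $(b_0)$ has probability at most $M/D$, because the run in $F_0$ is independent of $\xi$.

For $r\ge1$, compare with the instance in which all offset sums are truncated at index $r-1$. The unhalted run on that instance is independent of $(\lambda_r,\xi_r)$, so there $(a_r)$ or $(b_r)$ has probability at most $2M/D$.

For fixed $(\xi,\lambda)$, the two instances differ only on arms of depth at least $r$, and their offsets differ by at most $2\delta_r$. Up to the first alarm or the end of $F_r$, these arms can be observed only in $S_1,\dots,S_r$, and hence at most $4qn_r$ times. By Fact 8 and (4), the probabilities differ by at most $2\varepsilon\sqrt q$.

Adding the bounds gives
$$1\le\frac{(2q+1)M}{D}+2\varepsilon q^{3/2}+\frac{4(q+1)D^{q+2}R}{\gamma\varepsilon\rho Z}.$$
The first two terms sum to at most $3/8$, so $R=\Omega(Z)=\Omega(T^{\alpha_q})$. □

## Appendix E: Proof of Theorem 6

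Write $\varphi_i(x)=\mathbb E(r_i-x)^+$. A convex, nondecreasing, 1-Lipschitz function $V$ on $[0,1]$ has the form $V(y)=V(0)+\int(y-x)^+\zeta(dx)$, where the measure $\zeta$ has mass at most one. Hence
$$\mathbb E\,V(r_i)=V(0)+\int\varphi_i\,d\zeta . \tag{8}$$

### A. Construction

Keep $\gamma$ from Appendix B, and put $\beta=1/2-\gamma$, $x_0=1/2+\gamma$ and $\omega=\gamma/24$. For even $d$, split $I=[x_0,x_0+\omega]$ into $d$ equal cells with midpoints $z_1,\dots,z_d$.

For each $\sigma\subset[d]$ of size $d/2$, *code arm* $\sigma$ pays $0$ with probability $1/2$ and $1$ with probability $\beta$. With the remaining probability $\gamma$ it selects a uniformly random cell $t$. It then pays $z_t$ if $t\notin\sigma$, and a uniformly random endpoint of the cell if $t\in\sigma$. All code arms have the same mean, which is below $1/2$, and the same value of $\varphi_\sigma(1/2)$. Moreover,
$$\varphi_\sigma(y)\ge\beta(1-y)+\gamma(x_0-y)^+\ \text{ on }[0,1],\qquad \varphi_\sigma(y)\le\beta(1-y)+\gamma\omega\ \text{ on } I. \tag{9}$$

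For a distinguished set $\sigma^*$, define the convex function
$$G(y)=\beta(1-y)+2\gamma\omega-\frac\gamma2(y-x_0)+\frac{\gamma}{2d}\sum_{t\in\sigma^*}(y-z_t)^+ .$$
The slopes of $G(y)-\beta(1-y)$ lie in $[-\gamma/2,-\gamma/4]$, and its values on $I$ lie in $[3\gamma\omega/2,\,2\gamma\omega]$. Also $\beta(1-y)\ge1/4-3\gamma/2$ on $I$. Therefore
$$G\ge\varphi_\sigma+\gamma\omega/2\quad\text{and}\quad G\ge c+\gamma/2\qquad\text{on } I. \tag{10}$$

The function $G$ is the maximum of $d/2+1$ lines, each of which touches it in $I$. Such a line $\ell$ has slope $-\pi$ with $0<\pi<1/2$, and $\ell(1)\le2\gamma\omega-\gamma/16<0$. Its *line arm* pays the root of $\ell$ with probability $\pi$, and $0$ otherwise. Thus $\varphi_\ell=\ell^+$ on $[0,1]$.

The slope bounds give $\ell(y)\le\beta(1-y)+3\gamma\omega+\frac\gamma2(x_0-y)^+$. Together with (9), this yields
$$\varphi_\sigma(y)-\varphi_\ell(y)\ge\frac\gamma2(x_0-y)^+-3\gamma\omega . \tag{11}$$
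Taking $y=0$ shows that line arms also have means below $1/2$.

The instance contains at least two code arms, including $\sigma^*$, together with the line arms, one arm that always pays $1/2$, and null arms. With $\bar y=\max(y,1/2)$, let
$$V(y)=\bar y+\max\Big\{0,\ \max_i\varphi_i(\bar y)-c\Big\},\qquad Q_i=\mathbb E\,V(r_i)-c .$$
All means are at most $1/2$, so a round whose first probe is $i$ earns at most $Q_i$ in expectation.

The benchmark can attain $Q_{\sigma^*}$. After outcome $1$ it stops. After an outcome in $I$ it probes a line arm, by (10). After outcome $0$, another code arm can replace $\sigma^*$ in the maximum. Thus $\nu^*\ge Q_{\sigma^*}$.

The function $V$ is convex and 1-Lipschitz. It is constant up to $1/2$ and has slope at least $1/2$ afterward. Its measure $\zeta$ is therefore supported on $[1/2,1]$, with an atom of mass at least $1/2$ at $1/2$. There are three ways to begin a round without probing a code arm:

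- A first probe of a line arm loses at least $\gamma^2/4-3\gamma\omega=\gamma^2/8$, by (8) and (11).
- A first probe of a constant arm loses at least $\beta/4$, by (8) and (9).
- A round without probes loses at least $V(0)-1/2\ge\beta/2-c=3\gamma/2$, since one probe can earn $V(0)$.

Each of these losses is at least $\gamma^2/8$.

On $I$ we have $V(y)=y+G(y)-c$. Replacing the midpoint of cell $t$ by a random endpoint raises the expectation of $V$ by $\gamma\omega/(8d^2)$ if $t\in\sigma^*$, and by zero otherwise. Hence
$$Q_{\sigma^*}-Q_\sigma=\frac{\gamma^2\omega}{8d^3}\,|\sigma^*\setminus\sigma| . \tag{12}$$

### B. Proof of Part a)

Take $d=16\lceil\log_2(2M)\rceil$, and use Fact 10 to obtain $2M$ words of length $d/2$. Let bit $t$ of a word select one of the cells $2t-1$ and $2t$. This gives $2M$ sets of size $d/2$ with $|\sigma\setminus\sigma'|\ge d/16$ for all distinct pairs. The instance needs $2M+d/2+2\le K$ arms when $A$ is large enough.

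Place the code arms first in the stream, and choose $\sigma^*$ uniformly among them. Until the first other arm is read, the run is independent of $\sigma^*$. After that moment no code arm can be added. In each round, code arm $\sigma^*$ is therefore absent with probability at least $1/2$. By (12) and the three cases above, such a round loses at least $\gamma^2\omega/(128d^2)$. This gives $R_T=\Omega(T/\log^2M)$.

For the other term, use Appendix C with $q=P=1$ and with the fan replaced by null arms. A round with a probe then earns at most $1/2+2\rho-c<1/2$, so the conclusion of Lemma 11a) still holds. Inequality (6) remains true with three observations per round. The argument gives $\Omega(B_1(T))=\Omega(K^{1/3}T^{2/3})$.

### C. Proof of Part b)

For a set $S$ of unprobed arms and best observed reward $y$, the optimal values with $h$ probes left satisfy
$$V_0(y,S)=\max\Big\{y,\max_{j\in S}\mu_j\Big\},$$
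$$V_h(y,S)=\max\Big\{V_0(y,S),\ \max_{i\in S}\mathbb E\,V_{h-1}\big(\max(y,r_i),S\setminus\{i\}\big)-c\Big\}.$$
These functions are convex, nondecreasing and 1-Lipschitz in $y$. Suppose every $\varphi_i$ is changed by at most $\delta$ in the supremum norm. By (8) and induction, every term in the maximum defining $V_h$ changes by at most $(h+1)\delta$. In particular, following the recursion of the changed instance for two probes and a pull loses $O(\delta)$.

We may assume that $M$ exceeds an absolute constant, as otherwise the bound is trivial. By Fact 9 there is an $\varepsilon$-net with at most $(M-1)/3$ elements and $\varepsilon=O(1/\log^2M)$. Pull each arriving arm $\tau$ times and assign its empirical $\varphi_i$ to a nearest net element. Keep the first three arms of each class. After the pass, follow the empirical recursion on the stored arms.

When the confidence bounds are valid, arms of the same class are within $2\varepsilon+2\sqrt{\Lambda/\tau}$ of each other. Replacing every arm by a copy of the first arm in its class changes the optimal value by $O(\varepsilon+\sqrt{\Lambda/\tau})$. This holds both for the full set and for the stored set. After the replacement the two optimal values agree, since a round uses at most three arms. Thus
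$$R_T=O\big(K\tau+T\sqrt{\Lambda/\tau}+T\varepsilon\big).$$
Taking $\tau=\lceil(T/K)^{2/3}\Lambda^{1/3}\rceil$ proves the claim.

### D. Proof of Part c)

Take $d=4M$, let $\sigma^*$ be the set of even cells, and use two copies of code arm $\sigma^*$. There are $2M+1$ line arms, so more than $M$ are absent in every round.

Each line is the unique maximizer at some endpoint of an even cell, with margin at least $\gamma\omega/(4d^2)$ over the other lines. By (10), it also beats probing any other arm, or stopping, by at least that margin. A code arm takes each such endpoint with probability $\gamma/(2d)$.

A round that first probes a code arm therefore loses at least $M\gamma^2\omega/(8d^3)=\Omega(1/M^2)$. Every other round loses at least $\gamma^2/8$. □
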